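# Lossless Lipschitz Extensions for Node-Private Vector Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose each edge of a network carries a vector of norm at most 1, such as a clipped gradient. If all degrees are promised to be at most $D$, one node changes the sum of these vectors by at most $D$. Lipschitz extensions remove the promise. The known ones multiply the sensitivity, and hence the privacy noise, by a constant. We ask for which norms this factor can be exactly 1.

For the Euclidean norm it can, in every dimension. The Gaussian mechanism calibrated to the promise can therefore be made node-private on all inputs, with the same privacy parameter and the same output distribution wherever the promise holds. We sample this mechanism exactly in expected polynomial time, and on graphs we reach factor $1+\eta$ in nearly linear time.

When records may have any number of owners, we answer the question completely: for each $D\ge1$, the factor can be 1 **if and only if the unit ball is a zonoid**. For $\ell_p^d$ with $d\ge3$, this means $p\ge2$. For ordinary graphs and $D\ge2$, the same criterion holds among polyhedral norms. For $\ell_1^3$ and even $D$, the best factor is exactly $3/2$.

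## 1 Introduction

A training example often concerns several people, as a message concerns its sender and its recipients. Such a dataset is a graph or hypergraph whose nodes are people and whose edges are records. Node differential privacy [DMNS06, BBDS13, KNRS13, CZ13] hides a person together with every record that concerns them. For learning, the basic task is to release a sum of bounded vectors, one per record.

If nobody has more than $D$ records, it suffices to add noise proportional to $D$. Enforcing this bound is the difficult step, because discarding one person's records changes the degrees of others. Ganesh, McKenna, McMahan, Smith and Wu [GMMSW25] avoid the difficulty by leaving the topology unprotected. Aden-Ali, Sealfon, Smith, Steinke and Ullman [ASSSU26] protect it on graphs, using a Lipschitz extension that increases the noise by a constant factor. Bobocea and Smith [BS26] halve that factor and train models with the result. For scalar sums, no increase is needed at all. This raises a question: *for which norms does a vector sum also lose nothing?*

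**This paper.** The answer is governed by *zonoids*, the limits of Minkowski sums of line segments.

- If the unit ball is a zonoid, as the Euclidean ball is, the degree promise can be removed with no increase in sensitivity (Section 3).
- For hypergraphs, no other norm has this property. For graphs, no other polyhedral norm has it once $D\ge2$ (Section 4).
- As a consequence, the Gaussian mechanism and full-batch noisy gradient descent can protect the topology with no additional noise (Section 5).

### 1.1 Background: Lipschitz extensions and zonoids

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $K$. Each record $e$ of a dataset $G$ has an attribute $x(e)\in K$, and $f_{\rm sum}(G)=\sum_e x(e)$. An *extension of stretch $s$* is a function that equals $f_{\rm sum}$ when all degrees are at most $D$, and that changes by at most $sD$ when a node is removed from any dataset. A star with $D$ equal unit attributes shows that $s\ge1$.

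**Scalar extensions.** For attributes in $[0,1]$, stretch 1 is achieved by linear programming [KNRS13, CZ13]. On graphs it is also achieved by the sorted greedy algorithm of [ASSSU26], which builds on [DLL16].

**Vector extensions.** General vector-valued functions behave differently. Raskhodnikova and Smith [RS15, Proposition 3.1] constructed Lipschitz maps from bounded-degree graphs to $\ell_2^2$ and to $\ell_1^3$ that have no stretch-1 extension. For Euclidean sums, [ASSSU26, BS26] apply a scalar extension to each coordinate of a Kashin representation [LV10]. Their sensitivity bound is at least $D$ times the Kashin constant of a tight frame. This constant is at least $\sqrt{\pi/2}-o(1)$ as $d\to\infty$, however redundant the frame is (Appendix B).

**Zonoids.** An origin-symmetric *zonotope* is a linear image of a cube $[-1,1]^k$. A *zonoid* is a Hausdorff limit of zonotopes [Bol69]. Every symmetric convex body in the plane is a zonoid. For $d\ge3$, the unit ball of $\ell_p^d$ is a zonoid exactly when $2\le p\le\infty$ [Bol69, Dor76].

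### 1.2 Our results

#### 1.2.1 Stretch 1 for zonoids (Section 3)

**Theorem 1.1** (Informal version of Theorems 3.1 and 3.4). *If $K$ is a zonoid, then $f_{\rm sum}$ has an extension of stretch 1 on hypergraphs. On every input, its distance from the true sum is at most the number of records that must be deleted to meet the degree bound. For the Euclidean norm on graphs with $m$ edges, stretch $1+\eta$ is achievable in time $\widetilde O(md/\eta^4)$.*

The bound on the distance is the best possible on every bipartite topology (Proposition 3.2).

| Approach | Inputs | Noise is calibrated to | Time |
|---|---|---|---|
| Kashin extension [ASSSU26, BS26] | graphs | $CD$, with $C\ge\sqrt{\pi/2}-o(1)$ | $\widetilde O(md^2)$ |
| Stable projection [ASSSU26], at extra privacy cost $(\varepsilon,\delta)$ | graphs | $(1+o(1))D+\mathrm{polylog}(n)/\varepsilon^2$ | $\widetilde O(md)$ |
| **Zonoid extension** (Theorems 3.1, 5.1) | hypergraphs | $D$ | expected polynomial |
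| **Fast extension** (Theorem 3.4) | graphs | $(1+\eta)D$ | $\widetilde O(md/\eta^4)$ |

*Table 1: Releasing a Euclidean sum with $n$ nodes and $m$ records, for $\delta=n^{-\Theta(1)}$. The first two running times follow the bounds in [ASSSU26].*

**Comparison to projections.** The stable projection of [ASSSU26] loses little when $D$ is large compared with $\mathrm{polylog}(n)/\varepsilon^2$. Our extension loses nothing for any $D$. In the Euclidean case it reweights the records by numbers in $[0,1]$ (Proposition 3.3). These weights depend on the attributes, and they must. Weights computed from the topology alone have stretch at least $3/2$ for even $D$, already for scalars (Corollary 4.6).

#### 1.2.2 A characterization (Section 4)

**Theorem 1.2** (Informal version of Theorem 4.1 and Corollary 4.5).

1. *On hypergraphs, for every $D\ge1$, stretch 1 is possible if and only if $K$ is a zonoid. Otherwise the stretch is bounded away from 1, uniformly in $D$.*
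2. *On graphs, for every $D\ge2$ and every polytope $K$, stretch 1 is possible if and only if $K$ is a zonotope.*
3. *For $\ell_1^3$ and even $D$, the optimal stretch is $3/2$ in both settings.*

These lower bounds concern Lipschitz extensions, not arbitrary private mechanisms. For graphs and norms that are not polyhedral, we prove a necessary condition, Hlawka's inequality for the dual norm. We do not know the exact criterion in that case.

#### 1.2.3 Applications to the Gaussian mechanism (Section 5)

Adding Gaussian noise of standard deviation $D/\mu$ to our extension gives $\mu$-Gaussian node privacy on all hypergraphs. This is exactly the guarantee available under the promise. Although the extension is defined by an integral, its noisy value can be sampled without approximation error (Theorem 5.1).

### 1.3 Technical overview

#### 1.3.1 Constructing the extension

We keep the plan of [ASSSU26]: encode each attribute by bounded scalars, extend each scalar sum, and decode linearly. Removing a node moves the vector of scalar sums by a point of $D$ times a cube. The stretch is therefore 1 if the decoder maps the *entire* cube onto $K$. A zonoid is exactly such an image of a possibly infinite-dimensional cube. Once this classical fact is brought in, the proof is short.

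For the Euclidean ball, the coordinates of the cube are half-spaces, and a vector is encoded by the half-spaces that contain it. The same identity underlies locally private mean estimation [DJW18].

#### 1.3.2 Proving the converse

The converse is harder, because an extension need not have an encoder or a decoder. We must extract a cube from an arbitrary nonlinear function of datasets.

**Finding $\ell_\infty$ among the datasets.** We build one dataset $S_t$ of maximum degree 1 for each point $t$ of a grid in $\ell_1$. Each $S_t$ includes its own stack of *padding* records. A node may own one record from every stack without violating the degree bound in any $S_t$. For datasets containing all the stacks, node distance is thus controlled by the $\ell_\infty$ distance between the vectors of stack heights.

**Paying for the return.** These datasets are far from bounded degree, so the extension appears to be unconstrained on them. However, for suitable heights, $S_t$ can be reached with $M$ deletions, where $M$ is also the number of padding records in $S_t$. If those records all point in one direction, their sum uses up the entire Lipschitz allowance in that direction. This leaves a one-sided constraint with no slack. We may choose the directions freely, so a separation argument turns the one-sided constraints into two-sided ones.

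**Linearizing.** We now have a Lipschitz map on $\ell_\infty$ that nearly agrees with a linear map on a grid in a copy of $\ell_1$. Averaging its increments, as in the arguments of Lindenstrauss [Lin64] and Begun [Beg99], gives a linear map. The image of the cube under this map is a zonotope inside $K$ that contains any prescribed finite subset of $K$.

### 1.4 AI disclosure

The question, proofs and text of this paper were produced by an AI system.

## 2 Preliminaries

A *dataset*, or hypergraph, $G$ is a finite set of records. Each record $e$ has a finite nonempty set of *owners*, called nodes, and an attribute $x(e)\in K$. Different records may have the same owners. We call $G$ a *graph* if its owner sets are distinct pairs. It is *$D$-bounded*, for an integer $D\ge1$, if no node owns more than $D$ records. We write $m=|G|$, and $G-v$ for $G$ without the records owned by $v$.

As in [GMMSW25], nodes that own no record are ignored. Appendix A shows that the results also hold when each dataset comes with an explicit node set.

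**Definition 2.1** (Stretch). A function $F$ from datasets to $\mathbb R^d$ is an *extension of stretch $s$* if $F(G)=f_{\rm sum}(G)$ for all $D$-bounded $G$, and
$$\|F(G)-F(G-v)\|\le sD\qquad\text{for all }G\text{ and }v.$$
Let $s_{\rm hyp}(K,D)$ be the infimum of achievable stretches. Let $s_{\rm gr}(K,D)$ be the same infimum when only graphs are allowed.

Thus $1\le s_{\rm gr}\le s_{\rm hyp}$. The dual norm is $\|\phi\|_*=\max_{x\in K}\langle\phi,x\rangle$. We say that a maximizer $x$ *norms* $\phi$.

We use the standard integral description of zonoids [Bol69]. For every origin-symmetric zonoid $K$ there is a finite measure $\rho$ on $\mathbb R^d$, with finite first moment, such that
$$K=\Big\{\int a(u)\,u\,d\rho(u)\ :\ a:\mathbb R^d\to[0,1]\text{ measurable}\Big\}.\tag{1}$$

We also use the linear programming extension of scalar sums [KNRS13, CZ13]. For $c\in[0,1]^G$, write $|c|=\sum_ec_e$ and
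$$\nu(c)=\max\Big\{|y|\ :\ 0\le y\le c,\ \ \sum_{e\text{ owned by }v}y_e\le D\text{ for every }v\Big\}.$$
The *excess* of $G$ is $\mathrm{ex}(G)=m-\nu(\mathbf 1)$. It is at most the number of records that must be deleted to make $G$ $D$-bounded. In particular, it vanishes on $D$-bounded inputs.

**Lemma 2.2.**

1. *If $c\le c'$, then $0\le\nu(c')-\nu(c)\le|c'|-|c|$.*
2. *For every $c$, we have $0\le|c|-\nu(c)\le\mathrm{ex}(G)$.*
3. *Removing a node decreases $\nu(c)$ by an amount in $[0,D]$.*

*Proof.* The function $\nu$ is monotone. If $y$ is feasible for $c'$, then $\min(y,c)$ is feasible for $c$ and loses at most $|c'|-|c|$. This proves item 1. Taking $c'=\mathbf 1$ gives the upper bound in item 2, and the lower bound is immediate. For item 3, zeroing $y$ on one node's records loses at most $D$. ∎

## 3 A Stretch-1 Extension for Zonoids

**Theorem 3.1.** *If $K$ is a zonoid, then for every $D$ there is an extension $F$ of stretch 1 on hypergraphs. It satisfies $\|F(G)-f_{\rm sum}(G)\|\le\mathrm{ex}(G)$ for every $G$.*

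*Proof.* Using (1), fix for each $x\in K$ a function $a_x$ with values in $[0,1]$ such that $x=\int a_x(u)\,u\,d\rho(u)$. Given $G$, let $c^u_e=a_{x(e)}(u)$ and define
$$F(G)=\int\nu(c^u)\,u\,d\rho(u).$$
By Lemma 2.2(3), $F(G)-F(G-v)=\int b(u)\,u\,d\rho(u)$ for a function $b$ with values in $[0,D]$. By (1), this vector lies in $DK$. Similarly,
$$f_{\rm sum}(G)-F(G)=\int\big(|c^u|-\nu(c^u)\big)\,u\,d\rho(u)\in\mathrm{ex}(G)\,K$$
by Lemma 2.2(2). In particular, $F=f_{\rm sum}$ on $D$-bounded inputs. ∎

For a general norm, applying the theorem to a zonoid $Z$ gives
$$K\subseteq Z\subseteq\lambda K\quad\Longrightarrow\quad s_{\rm hyp}(K,D)\le\lambda.\tag{2}$$

**Proposition 3.2** (The bias bound is optimal). *Let $G$ be a bipartite graph whose edges all carry the same unit vector. Every extension $F$ of stretch 1 satisfies $\|F(G)-f_{\rm sum}(G)\|\ge\mathrm{ex}(G)$.*

*Proof.* By the max-flow min-cut theorem, $\nu(\mathbf 1)=\min_S\{D|S|+|G-S|\}$, where $S$ ranges over sets of nodes. For a minimizing $S$, the graph $G-S$ is $D$-bounded, since otherwise adding a node to $S$ would lower the value. Hence $\|F(G)\|\le\|F(G-S)\|+D|S|=\nu(\mathbf 1)$, whereas $\|f_{\rm sum}(G)\|=m$. ∎

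### 3.1 The Euclidean case

Let $g\sim\mathcal N(0,I_d)$. For any $a$ with values in $[0,1]$ and any unit vector $\phi$,
$$\big\langle\phi,\mathbb E[a(g)\,g]\big\rangle\le\mathbb E\,\langle\phi,g\rangle_+=\frac1{\sqrt{2\pi}}.$$
Moreover, $a_x(g)=\|x\|_2\,\mathbf 1[\langle g,x\rangle>0]$ satisfies $\sqrt{2\pi}\,\mathbb E[a_x(g)\,g]=x$. So (1) holds for the Euclidean ball with $\rho$ equal to $\sqrt{2\pi}$ times the Gaussian measure. The extension becomes
$$F(G)=\sqrt{2\pi}\ \mathbb E\big[\nu(c^g)\,g\big],\qquad c^g_e=\|x(e)\|_2\,\mathbf 1[\langle g,x(e)\rangle>0].\tag{3}$$

**Proposition 3.3.** *For every $G$, the extension (3) equals $\sum_ew_e\,x(e)$ for some weights $w_e\in[0,1]$.*

*Proof.* For a unit vector $u$, let $c_u$ equal $\|x(e)\|_2$ on the records whose attribute is a positive multiple of $u$, and zero elsewhere. The function $g\mapsto\nu(c^g)$ is constant on each cell cut out by the hyperplanes $x(e)^\perp$, for $x(e)\neq0$.

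The Gaussian density $\gamma$ satisfies $g\gamma(g)=-\nabla\gamma(g)$. Apply the divergence theorem on each cell. A hyperplane $u^\perp$ then contributes
$$u\cdot\mathbb E_{g\in u^\perp}\big[\nu(c^g+c_u)-\nu(c^g+c_{-u})\big]$$
to (3), where $g$ is standard Gaussian in $u^\perp$. Adding and subtracting $\nu(c^g)$ gives
$$F(G)=\sum_{u:\,c_u\ne0}u\cdot\mathbb E_{g\in u^\perp}\big[\nu(c^g+c_u)-\nu(c^g)\big].$$
By Lemma 2.2(1), the coefficient of $u$ lies in $[0,|c_u|]$. Dividing it by $|c_u|$ gives the weight of every record pointing in direction $u$. ∎

### 3.2 Nearly linear time on graphs

**Theorem 3.4.** *Let $\eta\in(0,1]$ and $\beta\in(0,1/2)$. There is an algorithm that uses a random matrix drawn once, independently of the data. With probability at least $1-\beta$ over this matrix, it computes an extension of stretch $1+\eta$ for Euclidean sums on graphs. Its running time is $\widetilde O(md\,\eta^{-4}\log(1/\beta))$.*

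We use two known results.

- **Signed scalar sums.** On graphs with attributes in $[-1,1]$, an extension of stretch 1 is computable in time $O(m\log m)$ [BS26]. It applies the sorted greedy algorithm of [ASSSU26] to the positive and negative parts separately.
- **A fast embedding.** Let $d$ be a power of two and $\alpha\in(0,1/2)$. Stack $O(\alpha^{-2}\log^5(d/\alpha)\log(1/\beta))$ Hadamard transforms with independent Gaussian diagonals, and rescale. With probability at least $1-\beta$, the resulting matrix $A$ satisfies
$$(1-\alpha)\|z\|_2\le\|Az\|_1\le\|z\|_2\qquad\text{for all }z.\tag{4}$$
This is [CN22, Theorem 1.1] applied to the absolute value function.

*Proof of Theorem 3.4.* By padding with zeros, assume that $d$ is a power of two. Set $\theta=\eta/3$ and $\alpha=\theta^2/2$, and assume (4). By duality, $\|A^\top a\|_2\le\|a\|_\infty$ for all $a$.

For a vector $x$, let $y=A^\top\big(\|x\|_2\,\mathrm{sign}(Ax)\big)$. Then $\|y\|_2\le\|x\|_2$ and $\langle x,y\rangle\ge(1-\alpha)\|x\|_2^2$. It follows that $\|x-y\|_2\le\theta\|x\|_2$. As in [LV10], repeat this step on the residual. After $O(\log 2d)$ rounds, each $x$ in the unit ball is written deterministically as
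$$x=A^\top a+b,\qquad\|a\|_\infty\le\frac1{1-\theta},\qquad\|b\|_\infty\le\frac\theta{\sqrt d}.$$

Encode every attribute in this way. Apply the signed scalar extension, suitably rescaled, to each coordinate of $a$ and of $b$. Call the results $\hat a$ and $\hat b$, and output $A^\top\hat a+\hat b$.

On $D$-bounded graphs, the output is the true sum. Removing a node changes $\hat a$ by at most $D/(1-\theta)$ in $\ell_\infty$, and changes $\hat b$ by at most $\theta D$ in $\ell_2$. The stretch is therefore at most $1/(1-\theta)+\theta\le1+\eta$. The matrix $A$ has $\widetilde O(d\eta^{-4}\log(1/\beta))$ rows, and multiplying by $A$ or $A^\top$ takes time nearly linear in that number. ∎

## 4 Zonoids Are Necessary

**Theorem 4.1.** *For every $D\ge1$, we have $s_{\rm hyp}(K,D)=1$ if and only if $K$ is a zonoid. If $K$ is not a zonoid, then $s_{\rm hyp}(K,D)\ge s_{\rm hyp}(K,1)>1$.*

Given an extension for degree bound $D$, repeat each record $D$ times and divide the output by $D$. This gives an extension of the same stretch for degree bound 1. Hence $s_{\rm hyp}(K,D)\ge s_{\rm hyp}(K,1)$. In view of Theorem 3.1, it remains to show that $s_{\rm hyp}(K,1)=1$ forces $K$ to be a zonoid.

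In Sections 4.1 and 4.2, $F$ is an extension of stretch $s$ for $D=1$, and $x_1,\dots,x_q$ are arbitrary points of $K$. Let $\Omega=\{-1,1\}^q$, and define
$$\iota:\mathbb Z^q\to\mathbb Z^\Omega,\qquad\iota t=(\langle\omega,t\rangle)_{\omega\in\Omega}.$$
Then $\|\iota t\|_\infty=\|t\|_1$. Each basis vector $\mathbf e_i$ is mapped to a vertex of the cube $[-1,1]^\Omega$.

### 4.1 From datasets to a Lipschitz map on $\ell_\infty$

**Lemma 4.2.** *Let $L\ge1$ be an integer and $\mathcal T=\{0,\dots,L\}^q$. There is a map $H:\mathbb Z^\Omega\to\mathbb R^d$, $s$-Lipschitz from $\ell_\infty$ to $\|\cdot\|$, such that*
$$\Big\|H(\iota t)-\sum_it_ix_i\Big\|\le\frac{(s-1)qL}2+1\qquad\text{for all }t\in\mathcal T.$$

Put $M=qL$. We first prove a one-sided version.

**Claim.** *For every family of vectors $(\phi_t)_{t\in\mathcal T}$, there is an $s$-Lipschitz map $H$ such that*
$$\Big\langle\phi_t,\ H(\iota t)-\sum_it_ix_i\Big\rangle\ge-\frac{(s-1)M}2\,\|\phi_t\|_*\qquad\text{for all }t\in\mathcal T.\tag{5}$$

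*Proof of the claim.* Choose $\xi_t\in K$ norming $\phi_t$.

**Records.** For $i\in[q]$ and $j\in[L]$, create two *core* records: $r^+_{ij}$ with attribute $x_i$, and $r^-_{ij}$ with attribute $-x_i$. For each $t\in\mathcal T$, create an ordered stack of $M$ *padding* records with attribute $\xi_t$. Let
$$C_t=\{r^+_{ij}:j\le t_i\}\cup\{r^-_{ij}:j>t_i\},$$
and let $S_t$ consist of $C_t$ and the stack of $t$. Each $C_t$ contains $M$ of the $2M$ core records, and
$$|C_{t'}\setminus C_t|=\|t-t'\|_1,\qquad f_{\rm sum}(S_t)=\sum_i(2t_i-L)x_i+M\xi_t.\tag{6}$$

**Owners.** Call a set of records *thin* if it meets each $S_t$ in at most one record. For each nonempty thin set, create a node that owns exactly that set. Singletons are thin, so every record has an owner. This construction has two properties:

- Each $S_t$ is 1-bounded, so $F(S_t)=f_{\rm sum}(S_t)$.
- Deleting a thin set from any set of records changes $F$ by at most $s$.

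**The map.** For $z\in\mathbb Z^\Omega$, let $G_z$ contain all core records and the first $(M-\|z-\iota t\|_\infty)_+$ records of the stack of each $t$. Define
$$H(z)=\frac12\Big(F(G_z)+L\sum_ix_i\Big).$$
Suppose $\|z-z'\|_\infty\le1$. Each of $G_z\setminus G_{z'}$ and $G_{z'}\setminus G_z$ contains no core record and at most one record per stack, so both are thin. Passing through $G_z\cap G_{z'}$ gives $\|H(z)-H(z')\|\le s$. The $\ell_\infty$ metric on $\mathbb Z^\Omega$ is the path metric generated by such steps. Hence $H$ is $s$-Lipschitz.

**Returning to $S_t$.** The dataset $G_{\iota t}$ contains $S_t$. Its other records are the $M$ core records outside $C_t$ and, for each $t'\ne t$, exactly $M-\|t-t'\|_1$ padding records of $t'$. We partition these other records into $M$ thin classes.

First put one core record in each class. Now fix $t'\ne t$. By (6), exactly $M-\|t-t'\|_1$ classes have their core record outside $C_{t'}$. Put one padding record of $t'$ in each of those classes. After this is done for all $t'$, every class meets each $S_{t'}$ with $t'\ne t$ exactly once, and is disjoint from $S_t$. So every class is thin.

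It follows that $\|F(G_{\iota t})-f_{\rm sum}(S_t)\|\le sM$. By (6), this says
$$\Big\|2\Big(H(\iota t)-\sum_it_ix_i\Big)-M\xi_t\Big\|\le sM.$$
Pairing with $\phi_t$ and using $\langle\phi_t,\xi_t\rangle=\|\phi_t\|_*$ gives (5). ∎

*Proof of Lemma 4.2.* As $H$ ranges over all $s$-Lipschitz maps, the tuples $\big(H(\iota t)-\sum_it_ix_i\big)_{t\in\mathcal T}$ form a nonempty convex set $\mathcal Y$. Let $r=(s-1)M/2+1$.

Suppose $\mathcal Y$ is disjoint from the open ball $\{y:\max_t\|y_t\|<r\}$. The separation theorem then gives vectors $(\phi_t)$, not all zero, such that
$$\sum_t\langle\phi_t,y_t\rangle\le-r\sum_t\|\phi_t\|_*\qquad\text{for all }y\in\mathcal Y.$$
Applying the claim to these vectors and summing (5) over $t$ gives a contradiction. ∎

### 4.2 From a Lipschitz map to a zonotope: proof of Theorem 4.1

**Lemma 4.3.** *There is a linear map $U:\mathbb R^\Omega\to\mathbb R^d$ with $U([-1,1]^\Omega)\subseteq sK$ and $\|U\iota\mathbf e_i-x_i\|\le(s-1)q$ for all $i$.*

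*Proof.* Let $N=|\Omega|$. Fix a positive integer $R$, and take $H$ from Lemma 4.2 with $L=R^2$. Draw $t$ uniformly from $\{0,\dots,L-1\}^q$ and, independently, $y$ uniformly from $\{1,\dots,R\}^\Omega$. Set $z=\iota t+y$. For $\tau\in\{-1,0,1\}^\Omega$, define
$$\Delta(\tau)=\mathbb E\big[H(z+\tau)-H(z)\big],\qquad\text{so that}\qquad\|\Delta(\tau)\|\le s.$$

**The map $\Delta$ is nearly additive.** Suppose $\tau$, $\tau'$ and $\tau+\tau'$ all lie in $\{-1,0,1\}^\Omega$. Put $\psi(z)=H(z+\tau')-H(z)$, which has norm at most $s$. The laws of $z$ and $z+\tau$ are within $N/R$ in total variation. Therefore
$$\|\Delta(\tau+\tau')-\Delta(\tau)-\Delta(\tau')\|=\|\mathbb E\psi(z+\tau)-\mathbb E\psi(z)\|\le\frac{2sN}R.\tag{7}$$
Let $U_R$ be the linear map with columns $\Delta(\mathbf e_\omega)$, and let $\tau\in\{-1,1\}^\Omega$. Use (7) $N-1$ times to split $\tau$ into its coordinates. Use it at most $N$ more times to replace each $\Delta(-\mathbf e_\omega)$ by $-\Delta(\mathbf e_\omega)$. This gives
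$$\|U_R\tau-\Delta(\tau)\|\le\frac{4sN^2}R.\tag{8}$$

**The map $\Delta$ nearly recovers $x_i$.** Let $t^0$ and $t^1$ be $t$ with its $i$th coordinate replaced by $0$ and by $L$, respectively. The average over $t_i$ telescopes:
$$\Delta(\iota\mathbf e_i)=\frac1L\,\mathbb E\big[H(\iota t^1+y)-H(\iota t^0+y)\big].$$
Dropping $y$ changes each value of $H$ by at most $sR$. By Lemma 4.2,
$$\|\Delta(\iota\mathbf e_i)-x_i\|\le(s-1)q+\frac{2(sR+1)}{R^2}.\tag{9}$$

The maps $U_R$ are bounded, so a subsequence converges as $R\to\infty$ to some $U$. By (8), $U$ sends every vertex of the cube, and hence the whole cube, into $sK$. Together, (8) and (9) give the second assertion. ∎

*Proof of Theorem 4.1.* Suppose $s_{\rm hyp}(K,1)=1$. Fix $x_1,\dots,x_q\in K$, apply Lemma 4.3 with $s\downarrow1$, and pass to a convergent subsequence. The limit $U$ satisfies $U([-1,1]^\Omega)\subseteq K$ and $U\iota\mathbf e_i=x_i$.

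Thus every finite subset of $K$ lies in a zonotope contained in $K$. Taking finer and finer nets of $K$ shows that $K$ is a Hausdorff limit of zonotopes. ∎

### 4.3 Ordinary graphs

The construction above gives each record many owners. With two owners per record, we can still force one inequality. Define
$$\mathsf h(K)=\sup\frac{\|\phi_1+\phi_2\|_*+\|\phi_1+\phi_3\|_*+\|\phi_2+\phi_3\|_*}{\|\phi_1\|_*+\|\phi_2\|_*+\|\phi_3\|_*+\|\phi_1+\phi_2+\phi_3\|_*},$$
where the supremum is over triples that are not all zero. The statement $\mathsf h(K)\le1$ is *Hlawka's inequality* for the dual norm.

**Proposition 4.4.** *For $D\ge2$ and $k=\lfloor D/2\rfloor$,*
$$s_{\rm gr}(K,D)\ge1+\frac{2k}D\big(\mathsf h(K)-1\big).$$

The graph we use is a blow-up of the four-node gadget in [RS15, Proposition 3.1].

*Proof.* Fix $\phi_1,\phi_2,\phi_3$, and put $\phi_0=-(\phi_1+\phi_2+\phi_3)$. Let $G$ be the complete 4-partite graph with parts $V_0,\dots,V_3$ of size $k$. Give the edges between $V_i$ and $V_j$ an attribute norming $\phi_i+\phi_j$. If $D$ is odd, also attach to each node of $V_i$ a pendant edge whose attribute norms $\phi_i$. Each graph $G_i=G-V_i$ is then $D$-bounded.

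Let $F$ have stretch $s$. Since $\sum_i\phi_i=0$, the sum below is unchanged when $F(G)$ is replaced by $f_{\rm sum}(G)$. Therefore
$$
\begin{aligned}
sDk\sum_i\|\phi_i\|_*&\ge\sum_i\langle\phi_i,F(G)-F(G_i)\rangle\\
&=\sum_i\langle\phi_i,f_{\rm sum}(G)-f_{\rm sum}(G_i)\rangle\\
&=k^2\sum_{i<j}\|\phi_i+\phi_j\|_*+k(D-2k)\sum_i\|\phi_i\|_*.
\end{aligned}
$$
Complementary pairs have opposite sums, so the sum over $i<j$ is twice the numerator in the definition of $\mathsf h(K)$. Dividing by $Dk\sum_i\|\phi_i\|_*$ proves the bound. ∎

**Corollary 4.5.** *Let $D\ge2$.*

1. *If $K$ is a polytope, then $s_{\rm gr}(K,D)=1$ if and only if $K$ is a zonotope.*
2. *If $K$ is the unit ball of $\ell_1^3$ and $D$ is even, then $s_{\rm gr}(K,D)=s_{\rm hyp}(K,D)=3/2$.*

*Proof.* Witsenhausen [Wit78] proved that a polytope is a zonotope if and only if its support function satisfies Hlawka's inequality. The support function of $K$ is $\|\cdot\|_*$. Item 1 thus follows from Theorem 3.1 and Proposition 4.4.

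For item 2, the dual norm is $\ell_\infty$. The classical triple $(1,1,-1)$, $(1,-1,1)$, $(-1,1,1)$ has ratio $6/4$, which gives the lower bound. For the upper bound, let $Z=\frac14\sum_\omega[-\omega,\omega]$, summed over the four vectors $\omega=(1,\pm1,\pm1)$. This zonotope contains $\mathbf e_i=\frac14\sum_\omega\omega_i\,\omega$, so $K\subseteq Z$. Its support function at every sign vector is $(3+1+1+1)/4$, so $Z\subseteq\frac32K$. Now apply (2). ∎

**Corollary 4.6** (The weights must depend on the attributes). *Let $D\ge2$. Suppose edge weights $w(G)$ depend only on the topology, and equal 1 on $D$-bounded graphs. Then for some graph with attributes in $\{-1,1\}$, removing one node changes $\sum_ew_e(G)\,x(e)$ by at least $D+\lfloor D/2\rfloor$.*

*Proof.* Use the weights to sum attributes in $\ell_1^3$, and run the proof of Proposition 4.4 with the triple above. That proof involves finitely many node removals, and one of them must change the weighted sum by at least $D+\lfloor D/2\rfloor$. For this removal, $\|w(G)-w(G-v)\|_1\ge D+\lfloor D/2\rfloor$, where absent edges have weight zero. Now relabel each edge by the sign of its change in weight, using $+1$ when there is no change. ∎

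The corollary applies to the expected sum after any randomized projection that reads only the topology and fixes $D$-bounded graphs. This is consistent with [ASSSU26], whose projection spends part of the privacy budget and does not bound the change in that expectation.

## 5 Applications to the Gaussian Mechanism

An algorithm is *$\mu$-node-GDP* if its outputs on $G$ and $G-v$ are always at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. We use two facts from [DRS22]. First, adding $\mathcal N(0,(\Delta/\mu)^2I_d)$ to a function of $\ell_2$ sensitivity $\Delta$ is $\mu$-GDP. Second, the values of $\mu^2$ add under adaptive composition.

For running times we assume exact real arithmetic and exact sampling from elementary one-dimensional distributions. Privacy refers to the output only.

**Theorem 5.1.** *For all $D$, $d$ and $\mu>0$, there is a $\mu$-node-GDP algorithm on hypergraphs with attributes in the Euclidean unit ball whose output on every $D$-bounded input is distributed as*
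$$f_{\rm sum}(G)+\mathcal N\big(0,(D/\mu)^2I_d\big).$$
*On any input, it evaluates the linear program $\nu$ an expected $O\big(d(1+m^2\mu^2/D^2)\big)$ times.*

*Proof.* Let $\sigma=D/\mu$, and let $F$ be as in (3). By Theorem 3.1, it suffices to sample from $\mathcal N(F(G),\sigma^2I_d)$. We sample each coordinate $i$ independently.

**An unbiased estimate.** Draw $g$ with independent coordinates, where $g_i$ has density proportional to $|t|e^{-t^2/2}$ and the others are standard Gaussian. A standard Gaussian has mean absolute value $\sqrt{2/\pi}$, so (3) gives
$$F(G)_i=\mathbb E\big[2\,\mathrm{sign}(g_i)\,\nu(c^g)\big].$$
Let $k=1+\lceil4m^2/\sigma^2\rceil$ and $\theta=F(G)_i/(\sigma\sqrt k)$. One evaluation of $\nu$ then yields a random variable $W\in[-1,1]$ with mean $\theta$. It suffices to draw $k$ independent samples from $\mathcal N(\theta,1)$, add them, and multiply by $\sigma/\sqrt k$.

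**Exact sampling.** We use Poisson-based rejection, an idea from the exact simulation of diffusions [BPR06].

1. Propose $z$ with density proportional to $e^{-z^2/2+|z|}$.
2. Draw $J\sim\mathrm{Poisson}(2|z|)$.
3. Flip $J$ coins. Each uses a fresh copy of $W$ and lands heads with probability $(1+W\,\mathrm{sign}\,z)/2$.
4. Accept $z$ if all coins land heads. Otherwise, start again.

Given $z$, the acceptance probability is $\exp\big(-|z|(1-\theta\,\mathrm{sign}\,z)\big)=e^{\theta z-|z|}$. An accepted value therefore has density proportional to $e^{-z^2/2+\theta z}$, which is the law $\mathcal N(\theta,1)$. Each trial succeeds with probability at least $1/(2\sqrt e)$ and uses $O(1)$ coins in expectation. The expected total is $O(dk)$ evaluations. ∎

**Corollary 5.2** (Noisy gradient descent). *Consider $T$ steps of full-batch gradient descent, with each record's gradient clipped to norm 1 and noise $\mathcal N(0,(D^2T/\mu^2)I_d)$ added to each gradient sum. There is a $\mu$-node-GDP algorithm on all hypergraphs whose sequence of iterates has exactly the same distribution on every $D$-bounded input.*

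*Proof.* Apply Theorem 5.1 at each step with parameter $\mu/\sqrt T$, and compose. ∎

Every accuracy guarantee for this algorithm under a promised degree bound thus carries over with its constants unchanged. On graphs, Theorem 3.4 implements each step in nearly linear time with $1+\eta$ times the noise. For fixed $\eta$, this also lowers the running time in [ASSSU26, Proposition 5.5] from $\widetilde O(d^2m^3)$ to $\widetilde O(dm^3)$.

## A Datasets with Isolated Nodes

In [ASSSU26], a dataset includes its node set, so an extension may depend on isolated nodes. Our upper bounds hold in that model because our extensions ignore such nodes. Proposition 4.4 holds because it uses only induced subgraphs of one graph. The claim in Section 4.1 evaluates $F$ only on subsets of one finite set of records, so the following lemma transfers Theorem 4.1 as well.

**Lemma A.1.** *Let $F$ be an extension of stretch $s$ that may depend on the node set, and fix a finite set of records. There is a function $\Phi$ on its subsets that equals $f_{\rm sum}$ on $D$-bounded subsets and satisfies $\|\Phi(B)-\Phi(B-v)\|\le sD$ for all $B$ and $v$.*

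*Proof.* Label the owners $1,\dots,n$. Fix $J\ge1$, and let $\pi$ be a uniformly random relabeling of $[n+J]$. For $n\le k\le n+J$, let $\Phi_k(B)=\mathbb E\,F(\pi([k],B))$, where $([k],B)$ has node set $[k]$ and records $B$.

Each $\Phi_k$ is exact on $D$-bounded subsets. Removing all $n$ owners leaves no records, so $\|\Phi_k(B)\|\le sDn$.

Let $v\le n<k$. Exchanging the labels $v$ and $k$ maps $([k]\setminus\{v\},B-v)$ to $([k-1],B-v)$. Hence $\|\Phi_k(B)-\Phi_{k-1}(B-v)\|\le sD$. The average of $\Phi_{n+1},\dots,\Phi_{n+J}$ therefore changes by at most $sD+2sDn/J$ when $v$ is removed. These averages are bounded, and a subsequential limit as $J\to\infty$ is the required $\Phi$. ∎

## B The Limit of the Tight-Frame Analysis

Let $U\in\mathbb R^{d\times k}$ have columns $u_j$ and satisfy $UU^\top=I_d$. Suppose every unit vector $z$ can be written as $Ua$ with $\|a\|_\infty\le C/\sqrt k$. The sensitivity bounds in [BS26] and [ASSSU26] are then $CD$ and $2CD$, respectively.

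For every unit vector $z$, we have $1=\langle U^\top z,a\rangle\le\frac C{\sqrt k}\|U^\top z\|_1$. Average over a uniformly random unit $z$. Since $\sum_j\|u_j\|_2^2=d$, the Cauchy–Schwarz inequality gives
$$1\le\frac C{\sqrt k}\ \mathbb E|z_1|\sum_j\|u_j\|_2\le C\sqrt d\ \mathbb E|z_1|.$$
As $d\to\infty$, we have $\sqrt d\,\mathbb E|z_1|\to\sqrt{2/\pi}$. Hence $C\ge\sqrt{\pi/2}-o(1)$ for every $k$. Calibrating to either bound multiplies the noise variance by at least $\pi/2-o(1)$, compared with the factor 1 in Theorem 5.1.
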